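# The Price of Convexity: Size–Sample Tradeoffs for Semidefinite Regularization in Sparse CCA with Decaying Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In whitened Gaussian sparse canonical correlation analysis, the Bi-SEP algorithm of Xu, Wang and Eldar recovers $k$-sparse power-law directions in dimension $n$ from $O(\rho^{-2}k\log n)$ samples when the two decay rates are below one and sum to at least one. Here $\rho$ is the canonical correlation. We prove, with no complexity assumption, that semidefinite regularization cannot do this efficiently.

We consider every estimator that maximizes the inner product with the sample cross-covariance minus a data-independent, semidefinite-representable penalty. Success means that the optimizer is close to the true rank-one matrix and has entrywise $\ell_1$ norm $O(k)$. For decay rates below one, $k\le n^{1/9}$, and $m$ samples with $k\log n\lesssim\rho^2m\lesssim k^2\log n$, the smallest successful program has size $\exp(\Theta(k^2\log^2n/(\rho^2m)))$, as it does for flat signals. At the sample size of Bi-SEP this is $n^{\Theta(k)}$, the order of exhaustive search.

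For $k\le n^{1/2-\varepsilon}$, the lower bound holds with its exponent capped at order $n^{\varepsilon/3}$. In that range we also bound from below the value on pure noise of every semidefinite relaxation of sparse CCA or sparse PCA, for every energy profile.

## I. Introduction

Canonical correlation analysis looks for correlated linear combinations of two sets of variables. In high dimensions the two weight vectors are usually assumed sparse, which gives sparse CCA (SCCA). With sparsities $k_u,k_v$ and constant correlation, exhaustive search needs about $(k_u+k_v)\log n$ samples. Known efficient methods need about $k_uk_v\log n$ in the worst case when $n$ is large. Planted clique reductions [3], [4] and low-degree calculations [5] support the existence of such a gap.

Xu, Wang and Eldar [1], building on their work on sparse PCA [2], showed that the gap can close when the weights decay. Their Bilateral Spectral Energy Pursuit (Bi-SEP) grows the two supports in stages, using strong coordinates to locate weaker ones. Under power-law decay its sample size is nearly linear in the sparsity once the decay rates satisfy $\alpha_u+\alpha_v\ge1$. They argue informally that a global sparsity penalty cannot take the same advantage of decay.

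This leaves open whether the fault lies with the usual penalties or with convex regularization itself. Convexity alone is no statistical obstacle, because the convex hull of the sparse rank-one matrices gives the optimal sample size [8]. Computation alone is no obstacle either, because Bi-SEP runs in polynomial time. One might therefore expect a tractable penalty, designed for the decay profile, to match Bi-SEP.

We show that no small semidefinite penalty does. Our lower bounds concern Gaussian data, sparsity at most $n^{1/2-\varepsilon}$, and programs of size $n^t$ with $t\log n\le\min\{m,n^{\varepsilon/3}\}$, in which the data enter through a linear objective. There are two contributions.

1. **The noise floor of every relaxation.** On pure noise, every semidefinite relaxation of size $n^t$ has expected value at least of order $\|u\|_1\|v\|_1\sqrt{\log n/(mt)}$, even if it is built for the exact profiles of $u$ and $v$ (Theorem 1). This is tight for every profile when $3\le t\le\min\{\|u\|_1^2,\|v\|_1^2\}$ (Theorem 3). The lower bound also holds for sparse PCA.

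2. **A tight size–sample tradeoff and an exponential separation.** We bound the overlap with the truth of every norm-bounded semidefinite estimator (Theorem 2). For power laws with rates below one and $\rho^2m\gtrsim(k_u+k_v)\log n$, an accurate optimizer with $\ell_1$ norm $O(\sqrt{k_uk_v})$ requires
$$\rho^2m\gtrsim k_uk_v\log n/t,$$
and this is attained up to constants (Corollary 1). The transition at $\alpha_u+\alpha_v=1$ is absent. If $k_u=k_v=k\le n^{1/9}$ and $\alpha_u+\alpha_v\ge1$, matching Bi-SEP takes size $n^{\Omega(k)}$ (Corollary 2).

For a matrix $M$, we write $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $|M|_1$, $|M|_\infty$ for the entrywise norms. We set $k=\max\{k_u,k_v\}$ and $\tau=\sqrt{\log n/m}$. Constants $c,C>0$ may change between lines. They depend only on quantities declared fixed, and $n$ is assumed large in terms of those quantities.

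Section II defines the estimators and reviews earlier work. Section III states the results and Section IV proves them. Section V discusses the method and its limits, and Section VI concludes. The supporting lemmas and the main proposition are proved in the appendices.

## II. Estimators

### A. Problem Setup

We use the whitened model of [1]. The rows of $[X\ Y]\in\mathbb R^{m\times2n}$ are independent centered Gaussian vectors $(x,y)$ with
$$\mathbb Exx^\top=\mathbb Eyy^\top=I_n,\qquad\mathbb Exy^\top=\rho\,uv^\top .$$
Here $\rho\in(0,1)$, and $u,v$ are unit vectors with at most $k_u,k_v$ nonzero entries. *Pure noise* means $\rho=0$. The sample cross-covariance is $\hat\Sigma=X^\top Y/m$.

### B. Prior Art and Its Limitations

Chandrasekaran and Jordan [7] proposed trading samples for computation by varying a convex relaxation. Two lines of work give unconditional limits on this approach.

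The first studies particular relaxations. The basic semidefinite program for sparse PCA [6] does not close the gap [9]. Combinations of the $\ell_1$ and nuclear norms are suboptimal for sparse low-rank recovery [10]. Sum-of-squares lower bounds for sparse PCA are known at degree four [11] and at polynomially large degree, with a small polynomial loss in the sample size [12], [13]. These results do not cover a penalty designed for a given profile.

The second studies all programs of a given size. Lee, Raghavendra and Steurer [14] proved superpolynomial lower bounds for general semidefinite relaxations. For approximating constraint satisfaction problems, their bounds are quasi-polynomial and worst-case. For linear programs, subexponential bounds are known in the worst case [15] and for random constraint satisfaction problems [16].

Celentano and Montanari [17] found a different cost of convex penalties, in proportional-dimensional regression. That cost is statistical and does not depend on the size of the program.

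### C. Semidefinite Regularization

**Definition 1 (Size).** A convex set has *size at most $r$* if it is a linear image of $\{w\in\mathcal V:\mathcal L(w)\succeq0\}$, where $\mathcal V$ is a finite-dimensional affine space and $\mathcal L$ is an affine map into the symmetric $r\times r$ matrices. A *regularizer* is a proper closed convex function $\Omega$ on matrices, which may take the value $+\infty$. Its size is the size of its epigraph.

A regularizer defines a value function and an estimator:
$$\Phi(G)=\sup_M\{\langle G,M\rangle-\Omega(M)\},\qquad\hat M\in\arg\max_M\{\langle\hat\Sigma,M\rangle-\Omega(M)\}.\tag{1}$$
The regularizer may depend on $n,m,\rho$ and on the sorted magnitudes of $u$ and $v$, but not on the data.

This class contains constrained relaxations and penalized least squares. It also contains the degree-$D$ sum-of-squares relaxation of whitened SCCA, which has size $n^{O(D)}$. Sizes add under intersection. For $n\times n$ matrices, the balls of $|\cdot|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ have sizes at most $2n^2+1$, $2n$ and $n^2+1$.

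## III. Results

### A. Signal Energy Parameterization

The *profile* of $u$ is its list of sorted magnitudes $|u_{(1)}|\ge|u_{(2)}|\ge\cdots$. Following [1], [2], its *structure function* is
$$s_u(p)=\Big(\sum_{i\le p}u_{(i)}^2\Big)^{-1}.$$
The profile is a *power law with rate $\alpha_u$* if $u_{(i)}^2\propto i^{-\alpha_u}$ for $i\le k_u$. For $\alpha_u<1$, comparison with an integral gives
$$1/s_u(p)\le(1-\alpha_u)^{-1}(p/k_u)^{1-\alpha_u}.\tag{2}$$
A *placement* of two profiles is a pair $(u,v)$ with those profiles. A *random placement* applies independent uniform signed permutations to the two vectors.

**Definition 2 (Recovery).** Fix $b\ge4$. A matrix $M$ is *accurate* if
$$\|M-uv^\top\|_F\le1/4\quad\text{and}\quad|M|_1\le b\sqrt{k_uk_v}.$$
A regularizer *recovers* two profiles if, for every placement, with probability at least $0.9$ the program (1) has a maximizer and all its maximizers are accurate.

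The second condition asks the estimate to be about as sparse as the truth, which satisfies $|uv^\top|_1\le\sqrt{k_uk_v}$.

### B. Main Bounds

Fix $\varepsilon\in(0,1/2)$. The lower bounds assume
$$k\le n^{1/2-\varepsilon},\qquad t\ge1,\qquad t\log n\le\min\{m,n^{\varepsilon/3}\}.\tag{A}$$

**Theorem 1 (Noise floor).** *Assume (A), and let the data be pure noise. Let $K$ be a closed convex set of size at most $n^t$.*

*(a) If $K$ contains $uv^\top$ for every placement of two given profiles, then*
$$\mathbb E\sup_{M\in K}\langle\hat\Sigma,M\rangle\ge c\,\|u\|_1\|v\|_1\sqrt{\frac{\log n}{mt}}.$$

*(b) If $K$ contains $uu^\top$ for every $u$ with a given profile, then*
$$\mathbb E\sup_{M\in K}\langle X^\top X/m-I,M\rangle\ge c\,\|u\|_1^2\sqrt{\frac{\log n}{mt}}.$$

For a flat profile, $\|u\|_1^2=k$. Part (b) then says that a polynomial-size relaxation of the sparse eigenvalue problem needs $m\gtrsim k^2\log n$ to have bounded expected value.

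A large value on noise does not by itself show that the optimizer is wrong. The next theorem concerns the optimizer, and $\Omega$ need not come from a relaxation.

**Theorem 2 (Overlap of any semidefinite estimator).** *Assume (A). Let $\Omega$ have size at most $n^t$, and suppose that $\|M\|_2\le1$ and $|M|_1\le\Lambda$ on its domain. Let $(u,v)$ be a random placement of any two profiles, and let $\hat M$ be any measurable maximizer in (1). For all integers $p,q\ge1$ with $s_u(p),s_v(q)\ge2$,*
$$\mathbb E\langle\hat M,uv^\top\rangle\le\frac1{\sqrt{s_u(p)}}+\frac1{\sqrt{s_v(q)}}+C\sqrt{\frac t{pq}}\left(\rho\sqrt{\frac m{\log n}}+\frac{\Lambda}{\sqrt{\min\{p,q\}}}+\frac\Lambda{n^{\varepsilon/3}}\right).\tag{3}$$

The first two terms credit the estimator with the leading $p$ and $q$ coordinates. The last term bounds its overlap with the rest, and it does not depend on how strong the leading coordinates are. In Bi-SEP, by contrast, those coordinates make the rest recoverable.

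For the upper bound, let $\mathcal A_t$ be the convex hull of the matrices $aa'^\top$, where $a,a'$ are $t$-sparse unit vectors. This is the unit ball of a norm studied in [8]. Given $\lambda_u\ge\|u\|_1$ and $\lambda_v\ge\|v\|_1$, put
$$K_t=\{M:\|M\|_F\le1\}\cap\frac{4\lambda_u\lambda_v}{t}\,\mathcal A_t .$$

**Theorem 3 (Matching relaxation).** *Let $t$ be an integer with $1\le t\le\min\{\lambda_u^2,\lambda_v^2,n\}$ and $t\log n\le m$. Then $K_t$ has size at most $n^{3t}$, contains $uv^\top$ for every placement, and satisfies $|M|_1\le4\lambda_u\lambda_v$. For every $\rho\in[0,1)$, the variable $h=\max_{M\in K_t}\langle\hat\Sigma-\rho uv^\top,M\rangle$ satisfies*
$$\mathbb Eh\le C\lambda_u\lambda_v\sqrt{\frac{\log n}{mt}}.$$
*If $\rho>0$, every maximizer of $\langle\hat\Sigma,M\rangle$ over $K_t$ has $\|\hat M-uv^\top\|_F^2\le4h/\rho$.*

Theorem 3 is elementary, and the same tradeoff appears for restricted isometry certification in [18]. It is included to show that the lower bounds are tight.

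### C. The Power-Law Tradeoff

**Corollary 1 (Size–sample tradeoff).** *Fix $\varepsilon$, $b$ and $\alpha_u,\alpha_v\in[0,1)$. Consider power-law profiles with these rates. Suppose that $k\le n^{1/2-\varepsilon}$ and $\rho^2m\ge Ck\log n$, and put*
$$t_*=\frac{k_uk_v\log n}{\rho^2m}.$$

*(a) Some regularizer of size at most $n^{C\max\{1,t_*\}}$ recovers the profiles.*

*(b) If a regularizer of size at most $n^t$, with $t\ge1$, recovers the profiles, then*
$$t\ge c\min\{t_*,\,n^{\varepsilon/3}/\log n\}.$$

Polynomial size therefore requires $\rho^2m\gtrsim k_uk_v\log n$ throughout the square $[0,1)^2$ of decay rates.

**Corollary 2 (Exponential separation from Bi-SEP).** *Fix $b$ and $\alpha_u,\alpha_v\in[0,1)$ with $\alpha_u+\alpha_v\ge1$. Consider power-law profiles with these rates and $k_u=k_v=k\le n^{1/9}$. There are constants $C_0,c>0$ such that, for $m=\lceil C_0\rho^{-2}k\log n\rceil$:*

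*(a) Bi-SEP with its one-step refinement yields an accurate matrix in polynomial time, with probability $1-o(1)$.*

*(b) If a regularizer of size at most $n^t$, with $t\ge1$, recovers the profiles, then $t\ge ck$.*

## IV. Proofs of Main Results

### A. Foundational Propositions and Lemmas

We use a standard consequence of Bernstein's inequality. Suppose each of $\xi_1,\dots,\xi_L$, with $L\ge2$, is a centered average of $m$ i.i.d. products of two centered jointly Gaussian variables of variance at most $2$. Then
$$\big(\mathbb E\max_i\xi_i^2\big)^{1/2}\le C\Big(\sqrt{\tfrac{\log L}m}+\tfrac{\log L}m\Big).\tag{4}$$

Both lower bounds follow from one comparison: adding a sparse spike with small entries barely raises the value of a small semidefinite program.

For $Z\in\mathbb R^{m\times2n}$, write $\hat C(Z)=Z^\top Z/m$. Fix $H\subset[2n]$, and call the columns outside $H$ *free*. Let $\mathbb Q$ be a law under which the rows of $Z$ are i.i.d. centered Gaussian with unit variances, and the free columns are independent of each other and of the columns in $H$.

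**Proposition 1 (Comparison).** *Assume (A). There is $c_0=c_0(\varepsilon)\in(0,1)$ such that the following holds with $\nu=c_0\tau/\sqrt t$. Let $S$ be a random set of free columns, and let $\zeta\in\mathbb R^{2n}$ be a random vector supported on $S$. Suppose that*
$$|S|\le2k,\qquad\Pr(U\subset S)\le(k/n)^{|U|}\ \text{ for all }U,\qquad\max_i\zeta_i^2\le\nu .$$
*Let $Z\sim\mathbb Q$, $g\sim N(0,I_m)$ and $(S,\zeta)$ be independent. If a regularizer on $2n\times2n$ matrices has size at most $n^{4t}$ and $|M|_1\le\Lambda$ on its domain, then*
$$\mathbb E\,\Phi\big(\hat C(Z+g\zeta^\top)\big)\le\mathbb E\,\Phi\big(\hat C(Z)\big)+C\Lambda\tau\,n^{-\varepsilon/3}.$$

The proposition applies to a regularizer on one $n\times n$ block, because setting the other blocks to zero does not change the size.

Its proof, in Appendix B, uses two lemmas proved in Appendix A. The first is a form of the known factorization and rescaling theorems [20], [21].

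**Lemma 1 (Bounded certificates).** *Let $\Omega$ have size at most $r$ and bounded domain, and let $\mathcal M$ be a nonempty sublevel set of $\Omega$. There are positive semidefinite matrices $A(G)$ and $B(M)$ of order at most $r+1$, with $A$ Borel measurable, such that*
$$\Phi(G)+\Omega(M)-\langle G,M\rangle=\operatorname{tr}A(G)B(M)\quad\text{for all }G\text{ and all }M\in\mathcal M.\tag{5}$$
*Moreover, $\operatorname{tr}B(M)\le r+1$, and $\operatorname{tr}A(G)$ is at most the supremum of (5) over $M\in\mathcal M$.*

The second lemma is the key step. It writes a smoothed positive semidefinite function in terms of squares of smoothed functions, with an exponentially small remainder.

**Lemma 2 (Peeling off smooth squares).** *Let $Z,Z'$ be random variables with the same law, and put $Tf(Z)=\mathbb E[f(Z')\mid Z]$. Let $A(Z)\succeq0$ have order $r$ and satisfy $\mathbb E(\operatorname{tr}A)^2\le1$. Let $J\ge\max\{1,\log_2r\}$ be an integer, and put $N=5J^2$. Then*
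$$T^NA=\sum_{i=1}^JT^{N_i}\big[(TF_i)^2\big]+A_*,$$
*where the $N_i$ are nonnegative integers, the $F_i$ are symmetric with $\sum_i\mathbb E\|F_i\|_F^2\le2$, and $A_*\succeq0$ has $\mathbb E\operatorname{tr}A_*\le2^{-J}$.*

### B. Proof of Theorem 1

For (a), put $\Lambda=\|u\|_1\|v\|_1$ and intersect $K$ with $\{|M|_1\le\Lambda\}$. This can only lower the value. The new set still contains every placement and has size at most $n^{4t}$. Let $\Omega$ be zero on this set and $+\infty$ elsewhere.

Apply Proposition 1 with $H=\emptyset$, a random placement, $\zeta=\sqrt\nu\,(\operatorname{sign}u,\operatorname{sign}v)$ and $S=\operatorname{supp}\zeta$. Given the placement, the spiked cross-covariance has mean $\nu\operatorname{sign}(u)\operatorname{sign}(v)^\top$. Testing against the feasible point $uv^\top$ shows that the left side of the proposition is at least $\nu\Lambda$. Hence
$$\mathbb E\Phi(\hat\Sigma)\ge\Lambda\tau\big(c_0t^{-1/2}-Cn^{-\varepsilon/3}\big).$$
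Since $\sqrt t\le n^{\varepsilon/6}$, this proves (a).

For (b), repeat the argument on the first diagonal block, with $\Lambda=\|u\|_1^2$, $\zeta=\sqrt\nu\,(\operatorname{sign}u,0)$, and $\Omega(M)=\operatorname{tr}M$ on the intersected set. ∎

### C. Proof of Theorem 2

Write $u=u^\circ+u'$, where $u^\circ$ carries the first $p$ entries of the profile. Write $v=v^\circ+v'$ in the same way with $q$. Then $\|u'\|_\infty\le p^{-1/2}$ and $\|u'\|_2^2\ge1/2$, and likewise for $v'$. Since $uv^\top=u^\circ v^\top+u'v^{\circ\top}+u'v'^\top$ and $\|\hat M\|_2\le1$,
$$\langle\hat M,uv^\top\rangle\le s_u(p)^{-1/2}+s_v(q)^{-1/2}+\langle\hat M,u'v'^\top\rangle.\tag{6}$$
We bound the mean of the last term conditionally on $(u^\circ,v^\circ)$.

**1. Erase the tails.** Put $e=u'/\|u'\|_2$ and $f=v'/\|v'\|_2$. With fresh independent $g_1,g_2\sim N(0,I_m)$, define
$$X^0=X+(g_1-Xe)e^\top,\qquad Y^0=Y+(g_2-Yf)f^\top .$$
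Given $(u,v)$, the rows of $Z^0=[X^0\ Y^0]$ are i.i.d. Gaussian, with identity marginal covariances and cross-covariance $\rho u^\circ v^{\circ\top}$. Thus $Z^0$ is independent of $(u',v')$. Its law has the form $\mathbb Q$, with $H$ the support of $(u^\circ,v^\circ)$.

Let $\hat\Sigma^0$ be its sample cross-covariance. Then
$$\hat\Sigma-\hat\Sigma^0=\tfrac1m\,e(Xe-g_1)^\top Y+\tfrac1m\,X^{0\top}(Yf-g_2)f^\top .$$
Given $(u,v)$, this matrix has mean $\rho(uv^\top-u^\circ v^{\circ\top})$, whose nuclear norm is at most $2\rho$. By (4), its deviation from the mean has expected $|\cdot|_\infty$ norm at most $C\tau(\|e\|_\infty+\|f\|_\infty)$. Let $\Gamma$ be the supremum of $|\langle\hat\Sigma-\hat\Sigma^0,M\rangle|$ over the domain of $\Omega$. It follows that
$$\mathbb E\Gamma\le2\rho+C\Lambda\tau/\sqrt{\min\{p,q\}}.\tag{7}$$

**2. Plant a spike along the tails.** Put $\zeta=\sqrt\nu\,(\sqrt p\,u',\sqrt q\,v')$ and $S=\operatorname{supp}\zeta$. In each view, the tail positions are uniform among the free columns. So $(S,\zeta)$ satisfies the hypotheses of Proposition 1.

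Let $\hat\Sigma^+$ be the sample cross-covariance of $Z^0+g\zeta^\top$, where $g$ is fresh. Averaging over $g$ alone gives
$$\mathbb E_g[\hat\Sigma^+-\hat\Sigma^0]=\nu\sqrt{pq}\;u'v'^\top.\tag{8}$$

**3. Use $\hat M$ as a feasible point.** Since $\hat M$ is optimal for $\hat\Sigma$, and $\Phi(\hat\Sigma)\ge\Phi(\hat\Sigma^0)-\Gamma$,
$$\Phi(\hat\Sigma^+)\ge\Phi(\hat\Sigma)+\langle\hat\Sigma^+-\hat\Sigma,\hat M\rangle\ge\Phi(\hat\Sigma^0)-2\Gamma+\langle\hat\Sigma^+-\hat\Sigma^0,\hat M\rangle .$$
The matrix $\hat M$ does not depend on $g$. Taking expectations and using (8) and Proposition 1, we obtain
$$\nu\sqrt{pq}\;\mathbb E\langle\hat M,u'v'^\top\rangle\le2\,\mathbb E\Gamma+C\Lambda\tau n^{-\varepsilon/3}.$$
Substituting $\nu=c_0\tau/\sqrt t$ and combining with (6) and (7) gives (3). ∎

### D. Proof of Theorem 3

The set $\mathcal A_t$ consists of the sums $\sum_{I,I'}M_{I,I'}$ over $t\times t$ blocks with $\sum\|M_{I,I'}\|_*\le1$. Each nuclear norm needs a matrix inequality of order $2t$. So $K_t$ has size at most $2t\binom nt^2+n^2+2\le n^{3t}$. Every element of $\mathcal A_t$ has $|M|_1\le t$, which gives the $\ell_1$ bound.

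Split the sorted coordinates of $u$ into consecutive groups of $t$. The $\ell_2$ norm of each group after the first is at most $t^{-1/2}$ times the $\ell_1$ norm of the preceding group. The $\ell_2$ norms therefore sum to at most $1+\lambda_u/\sqrt t\le2\lambda_u/\sqrt t$. The same holds for $v$, so $uv^\top\in K_t$.

The spectral norm of a block is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. Over all blocks this involves at most $(9n)^{2t}$ pairs of vectors. By (4), the largest spectral norm of a $t\times t$ block of $\hat\Sig a-\rho uv^\top$ has mean at most $C\sqrt t\,\tau$. This gives the bound on $\mathbb Eh$.

Optimality and the symmetry of $K_t$ give $\rho(1-\langle\hat M,uv^\top\rangle)\le2h$. Since $\|\hat M\|_F\le1$,
$$\|\hat M-uv^\top\|_F^2\le2(1-\langle\hat M,uv^\top\rangle)\le4h/\rho .\qquad∎$$

### E. Proof of Corollary 1

Put $k_-=\min\{k_u,k_v\}$. The hypothesis on $m$ gives $t_*\le k_-/C$.

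For (a), use Theorem 3 with $\lambda_u=\sqrt{k_u}$, $\lambda_v=\sqrt{k_v}$ and $t=\lceil C_1t_*\rceil$. Then $\mathbb Eh/\rho\le C'C_1^{-1/2}$, so Markov's inequality gives recovery when $C_1$ is a large constant. The conditions on $t$ hold once $C\ge C_1$.

For (b), suppose that $\Omega$ recovers the profiles and that $1\le t<c\min\{t_*,n^{\varepsilon/3}/\log n\}$. Put $\Lambda=b\sqrt{k_uk_v}$. Define $\Omega'(M)=\Omega(2M)/2$ when $\|M\|_2\le1$ and $|M|_1\le\Lambda$, and $\Omega'(M)=+\infty$ otherwise. This regularizer has size at most $n^{4t}$.

On the recovery event, every maximizer for $\Omega'$ is half of an accurate matrix, so its overlap with $uv^\top$ is at least $3/8$. The overlap is always at least $-1$. Its mean is therefore at least $0.9\cdot\frac38-0.1>\frac15$.

Now take $p=\lceil\theta k_u\rceil$ and $q=\lceil\theta k_v\rceil$ for a constant $\theta\le1/2$. Since $1/k_-<c$, choosing $c\le\theta$ ensures $p\le2\theta k_u$ and $q\le2\theta k_v$. By (2), we can fix $\theta$ so that $s_u(p),s_v(q)\ge400$.

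For $c\le1/4$, condition (A) holds with $4t$ in place of $t$. Theorem 2 then bounds the mean overlap by
$$\frac1{10}+\frac{C}{\theta}\left(\sqrt{\frac t{t_*}}+b\sqrt{\frac t{\theta k_-}}+b\,n^{-\varepsilon/6}\right).$$
Both $t/t_*$ and $t/k_-$ are less than $c$. For small $c$ and large $n$ the bound is below $1/5$, a contradiction. ∎

### F. Proof of Corollary 2

We use the following consequence of [1, Theorem 1, Corollary 2 and Proposition 1]. Suppose that $k_u=k_v=k$ and
$$\rho^2m\ge C\max_{p\le k}p\,s_u(p)s_v(p)\log n .$$
Then two statements hold with probability at least $1-2n^{-c}$. Refined Bi-SEP returns $k$-sparse unit vectors $\tilde u,\tilde v$ with sine errors at most $C\sqrt k\,\tau/\rho$. Also, every $k\times k$ block of $\hat\Sigma-\rho uv^\top$ has spectral norm at most $C\sqrt k\,\tau$.

For our profiles, $p\,s_u(p)s_v(p)\le Ck(p/k)^{\alpha_u+\alpha_v-1}\le Ck$. For large $C_0$, the block bound shows that $\tilde u^\top\hat\Sigma\tilde v$ has the sign of $\langle\tilde u,u\rangle\langle\tilde v,v\rangle$. Hence $\operatorname{sign}(\tilde u^\top\hat\Sigma\tilde v)\,\tilde u\tilde v^\top$ is accurate, which proves (a).

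For (b), apply Corollary 1 with $\varepsilon=3/8$. Here $t_*\ge k/(2C_0)$ and $n^{1/8}/\log n\ge k$. ∎

## V. Discussion

### A. Relationship to Earlier Lower-Bound Methods

The proof factors the slack, approximates one factor by squares, and lowers the degree by a random restriction. This plan is due to [14]. Evaluating a low-degree approximation of a dual solution on planted data follows [12]. Using a hard-to-detect spike to obstruct certification follows [19]. Repeatedly removing a structured part resembles the decompositions used for linear programs in [15].

The step added here is Lemma 2. In [14], the degree of the approximation grows polynomially with the inverse accuracy. We need accuracy $n^{-\Theta(t)}$, because a planted instance is far from typical noise on its support. Lemma 2 reaches this accuracy in $O(t^2\log^2n)$ smoothing steps. It can be iterated because its remainder is a conditional variance, and hence exactly positive semidefinite.

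### B. Why Decay Helps Pursuit but Not Regularization

Bi-SEP starts from a few strong coordinates, and it need not respond to a spike that has none. A convex value function has less freedom. If its optimizer overlaps $u'v'^\top$ on a decaying signal, then the value must rise when a large multiple of $u'v'^\top$ is added. That perturbation has no strong entries, so Proposition 1 prevents the rise. Under a power law with rate below one, the tails carry almost all the energy.

### C. On the Scope of the Bounds

The estimation bounds concern the optimizer of (1) itself. Arbitrary post-processing cannot be covered: $\Omega(M)=\frac12\|M\|_F^2$ returns $\hat\Sigma$, on which one can run Bi-SEP. We make no claim about rounding an inaccurate optimizer or reading an estimate from auxiliary variables.

We also do not cover data-dependent constraints or sequences of reweighted programs. In particular, the first-stage program of [3] is covered only when its sample marginal covariances are replaced by the known identity matrices.

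Theorem 2 and the corollaries use an $\ell_1$ bound on the estimate. We do not know whether it can be removed. Theorem 1 needs no such bound.

## VI. Conclusion

For Gaussian SCCA with power-law rates below one and $k\le n^{1/9}$, we determined the size of the smallest semidefinite regularizer that recovers the signal in the sense of Definition 2. The result is tight up to constants in the exponent whenever $\rho^2m\gtrsim k\log n$. Decay changes only those constants, although it can reduce the sample size of Bi-SEP from quadratic to linear in $k$. The denser regime $k\ge\sqrt n$ and programs with data-dependent constraints remain open.

## Appendix A: Basic Lemmas

### A. Proof of Lemma 1

Let $\mathcal P=\{w\in\mathcal V:\mathcal L(w)\succeq0\}$ represent the epigraph, and let $w_0$ be a relative interior point of $\mathcal P$. The kernel of $\mathcal L(w_0)$ lies in the kernel of $\mathcal L(w)$ for every $w$ in the affine hull of $\mathcal P$. Restrict to this hull and compress $\mathcal L$ to the range of $\mathcal L(w_0)$. The system is then strictly feasible.

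By semidefinite duality, every affine function that is nonnegative on $\mathcal P$ has the form $\operatorname{tr}(A_0\mathcal L(w))+a$, with $A_0\succeq0$ and $a\ge0$. Apply this to $\Phi(G)+s-\langle G,M\rangle$, where $(M,s)$ is the image of $w$. Choose a preimage $w_M$ of $(M,\Omega(M))$. Then (5) holds with $A(G)=A_0\oplus a$ and $B(M)=\mathcal L(w_M)\oplus1$.

Compress all matrices to the span of the ranges of the $A(G)$. On this span, some finite sum of the $A(G)$ is positive definite. Since (5) is bounded on $\mathcal M$ for each $G$, the family $B(M)$ is now bounded. Compress again, to the span of the ranges of the $B(M)$. If this span is zero, the lemma is trivial.

Otherwise, the closed convex hull of the $B(M)$ is compact and contains a positive definite matrix. Let $\bar B$ maximize the determinant on this hull. First-order optimality gives $\operatorname{tr}\bar B^{-1}B(M)\le r+1$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$. The identity matrix now lies in the closed convex hull of the $B(M)$, which gives the bound on $\operatorname{tr}A(G)$.

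Finally, fix the $B(M)$. The positive semidefinite solutions $A$ of (5) form a nonempty compact set for each $G$. This set-valued map is locally bounded and has closed graph, so it has a Borel selection. ∎

### B. Proof of Lemma 2

Put $\operatorname{Ent}(A)=\mathbb E\operatorname{tr}(A\log A)$ and $\mu=\mathbb E\operatorname{tr}A\le1$.

**Step 1: Conditional variance is bounded by entropy loss.** For scalars, $\log x\le x-1$ gives
$$a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2.$$
Let $P,P'\succeq0$ have orthonormal eigenvectors $\phi_i,\psi_j$, with the range of $P$ inside that of $P'$. Sum the scalar inequality over pairs of eigenvalues, with weights $\langle\phi_i,\psi_j\rangle^2$. This gives
$$\operatorname{tr}\big[P\log P-P\log P'-P+P'\big]\ge\|P^{1/2}-P'^{1/2}\|_F^2 .$$
Take $P=A(Z')$ and $P'=TA(Z)$. The range condition holds almost surely, and taking expectations yields
$$\operatorname{Ent}(A)-\operatorname{Ent}(TA)\ge\mathbb E\big\|A^{1/2}(Z')-(TA)^{1/2}(Z)\big\|_F^2 .$$
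The conditional mean minimizes mean squared error. The right side is therefore at least $\mathbb E\operatorname{tr}V(A)$, where
$$V(A)=TA-\big(T[A^{1/2}]\big)^2=\mathbb E\Big[\big(A^{1/2}(Z')-T[A^{1/2}](Z)\big)^2\Bigm|Z\Big].$$
In particular, $0\preceq V(A)\preceq TA$.

**Step 2: Some smoothing step loses little entropy.** Every $T^jA$ has expected trace $\mu$ and satisfies $\mathbb E(\operatorname{tr}T^jA)^2\le1$. Jensen's inequality applied to the eigenvalues gives
$$\mu\log\frac\mu r\le\operatorname{Ent}(T^jA)\le\mu\log\frac{\mathbb E\operatorname{tr}[(T^jA)^2]}{\mu}\le\mu\log\frac1\mu .$$
If $\mu>2^{-J}$, this interval has length at most $3J\mu\log2$. So for some $0\le j<5J$, the entropy loss from $T^jA$ to $T^{j+1}A$ is at most $\mu/2$.

Put $F=(T^jA)^{1/2}$ and $A'=V(T^jA)$. By Step 1,
$$T^{j+1}A=(TF)^2+A',$$
where $\mathbb E\|F\|_F^2=\mu$, $A'\succeq0$, $\mathbb E\operatorname{tr}A'\le\mu/2$ and $\mathbb E(\operatorname{tr}A')^2\le1$.

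**Step 3: Iterate.** Repeat Step 2 on $A'$, applying the additional powers of $T$ to the squares already removed. After at most $J$ rounds, the remainder has expected trace at most $2^{-J}$. At most $5J^2$ powers of $T$ have been used, and we apply the remaining powers to the whole identity. The numbers $\mathbb E\|F_i\|_F^2$ start at $\mu\le1$ and at least halve in each round, so they sum to at most $2$. Unused $F_i$ are set to zero. ∎

## Appendix B: Proof of Proposition 1

Set
$$r=n^{4t},\quad\delta=n^{-\varepsilon},\quad\omega=n^{\varepsilon/8},\quad d=\lceil24t/\varepsilon\rceil,\quad J=\lceil2d\log_2n\rceil,\quad N=5J^2.$$
By (A),
$$\frac{k^2}{n\delta}\le\omega^{-8},\qquad\frac k{n\delta}\le n^{-1/2},\qquad\omega^{2d}\ge n^{6t},\qquad N\delta\le Cn^{-\varepsilon/3}.\tag{9}$$
Let $\mathbb P_\zeta$ be the law of the spiked matrix given $(S,\zeta)$. It is absolutely continuous with respect to $\mathbb Q$. Write $\mathbb E_+$ for expectation over $(S,\zeta)$ and $Z\sim\mathbb P_\zeta$. For scalar or matrix functions, put $\|f\|_{L^j}=(\mathbb E_{\mathbb Q}\|f\|_F^j)^{1/j}$.

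Let $W(Z)=\hat C(Z)-\mathbb E_{\mathbb Q}\hat C$. Adding an affine function to $\Omega$ preserves its size and domain. We may therefore replace $\hat C$ by $W$ in the claim and assume $\min\Omega=0$. Then $\Phi(0)=0$, and $\Phi$ is $\Lambda$-Lipschitz in $|\cdot|_\infty$.

Put $\varphi(Z)=\Phi(W(Z))$. Since $\nu\le\tau\le1$, inequality (4) gives
$$\mathbb E_{\mathbb Q}|W|_\infty^2\le C\tau^2,\qquad\mathbb E_+|W|_\infty^2\le C\tau^2,\qquad\|\varphi\|_{L^2}\le C\Lambda\tau.\tag{10}$$

**Step 1: Small sets of spiked columns have small likelihood ratio.** Let $U\subset S$ with $1\le j=|U|\le16d$, and put $s=\|\zeta_U\|_2^2\le j\nu$. Let $L_U$ be the likelihood ratio of the columns in $U$ under $\mathbb P_\zeta$ against $\mathbb Q$. Their rows have covariance $I+\zeta_U\zeta_U^\top$. Under $\mathbb P_\zeta$, the variable $\log L_U$ is therefore distributed as
$$\tfrac s2\chi_m^2-\tfrac m2\log(1+s)\ \le\ \tfrac s2(\chi_m^2-m)+\tfrac14ms^2 .$$
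We have $\Pr(\chi_m^2-m>2\sqrt{mz}+2z)\le e^{-z}$ [22]. Taking $z=4j\log n$, we find that with probability at least $1-n^{-4j}$,
$$\frac{\log L_U}{j\log n}\le2c_0\sqrt{\frac jt}+4c_0\frac jt+\frac{c_0^2}4\cdot\frac jt .$$
The middle term uses $t\log n\le m$. Since $j/t\le400/\varepsilon$, we can choose $c_0(\varepsilon)$ so that the right side is at most $\varepsilon/8$.

Let $\mathcal G$ be the event that $|W|_\infty\le n\tau/2$ and that $L_U\le\omega^{|U|}$ for all these $U$. There are at most $n^j$ sets of size $j$. A union bound and (10) show that $\mathcal G$ fails with probability at most $Cn^{-2}$ under the spiked law.

Call $f(Z)$ *$U$-local* if it does not depend on the columns in $S\setminus U$. Under both $\mathbb Q$ and $\mathbb P_\zeta$, the columns outside $S$ are independent of those in $S$, and their law is the same in both cases. So for $U$-local $f$ with $|U|\le16d$, a change of measure gives
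$$\mathbb E_{\mathbb P_\zeta}\big[1_{\mathcal G}\|f\|_F\big]\le\omega^{|U|}\|f\|_{L^1}.\tag{11}$$
For functions that may also depend on $S$, write $\|f\|_+=\mathbb E_+[1_{\mathcal G}\|f\|_F]$.

**Step 2: Smoothed functions depend on few columns of $S$.** Let $E_i$ integrate out the free column $i$. Define
$$T=\prod_{i\notin H}\big((1-\delta)I+\delta E_i\big),\qquad\Pi_U=\prod_{i\in U}(I-E_i)\prod_{i\in S\setminus U}E_i\quad(U\subset S),$$
and put $\Pi_{\le a}=\sum_{|U|\le a}\Pi_U$. The operator $T$ resamples each free column with probability $\delta$. We use the following properties.

- All these operators commute.
- $T$ contracts $L^1$ and $L^2$. It preserves locality and positive semidefiniteness.
- The $\Pi_U$ are mutually orthogonal projections on $L^2$ that sum to the identity.
- $\Pi_Uf$ is $U$-local, and $\|\Pi_Uf\|_{L^1}\le2^{|U|}\|f\|_{L^1}$.

By (11),
$$\|\Pi_{\le d}f\|_+\le\sum_{j=0}^d(4k\omega)^j\,\mathbb E_S\|f\|_{L^1}\le n^d\,\mathbb E_S\|f\|_{L^1}.\tag{12}$$

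Let $F=\sum_IF^I$ be the orthogonal (Efron–Stein) decomposition of $F\in L^2$ over sets $I$ of free columns. Then $TF^I=(1-\delta)^{|I|}F^I$, and $\Pi_UF$ is the sum of the $F^I$ with $I\cap S=U$. Also,
$$(1-\delta)^{2|I|}\Pr(|I\cap S|\ge a)\le e^{-2\delta|I|}\frac{(|I|k/n)^a}{a!}\le\Big(\frac k{2n\delta}\Big)^a .$$
It follows that
$$\mathbb E_S\sum_{|U|\ge a}\|\Pi_UTF\|_{L^2}^2\le\Big(\frac k{2n\delta}\Big)^a\|F\|_{L^2}^2.\tag{13}$$
The set $S$ has at most $(2k)^a$ subsets of size $a$. Cauchy–Schwarz and (9) then give
$$\mathbb E_S\Big(\sum_{|U|=a}\|\Pi_UTF\|_{L^2}\Big)^2\le\omega^{-8a}\|F\|_{L^2}^2.\tag{14}$$

**Step 3: Smooth and truncate the certificate.** Apply Lemma 1 with $\mathcal M=\{M:\Omega(M)\le n\Lambda\tau\}$, and put $\tilde A(Z)=A(W(Z))/(2n\Lambda\tau)$. Then
$$\operatorname{tr}\tilde A\le\tfrac12+|W|_\infty/(n\tau),$$
so $\mathbb E_{\mathbb Q}(\operatorname{tr}\tilde A)^2\le1$ by (10).

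Let $G=T^NW$. Each entry of $W$ is an eigenfunction of $T$, with eigenvalue $1$, $1-\delta$ or $(1-\delta)^2$. Hence
$$|G|_\infty\le|W|_\infty,\qquad|G-W|_\infty\le2N\delta\,|W|_\infty.\tag{15}$$
Each entry of $G$ depends on at most two columns, so $\Pi_{\le d}G=G$.

Evaluate (5) at $W(Z)$ and apply $\Pi_{\le d}T^N$. For almost every $Z$, simultaneously for all $M\in\mathcal M$,
$$\Pi_{\le d}T^N\varphi+\Omega(M)-\langle G,M\rangle=2n\Lambda\tau\operatorname{tr}\big[(\Pi_{\le d}T^N\tilde A)B(M)\big].\tag{16}$$

**Step 4: The certificate is nearly positive on spiked data.** Apply Lemma 2 to $\tilde A$, which is allowed because $2^J\ge r+1$. Put $R_i=TF_i$ and $\bar R_i=\Pi_{\le8d}R_i$. Then
$$\Pi_{\le d}T^N\tilde A=\sum_iT^{N_i}[\bar R_i^2]+\Delta,\qquad\Delta=\Delta_1+\Delta_2-\Delta_3,\tag{17}$$
where the sum is positive semidefinite and
$$\Delta_1=\Pi_{\le d}A_*,\qquad\Delta_2=\sum_i\Pi_{\le d}T^{N_i}[R_i^2-\bar R_i^2],\qquad\Delta_3=\sum_iT^{N_i}(I-\Pi_{\le d})[\bar R_i^2].$$

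*First error.* By (12), $\|\Delta_1\|_+\le n^d2^{-J}\le n^{-d}$.

*Second error.* We have $\|R_i^2-\bar R_i^2\|_{L^1}\le2\|F_i\|_{L^2}\|R_i-\bar R_i\|_{L^2}$. By (13) and (9),
$$\mathbb E_S\|R_i-\bar R_i\|_{L^2}\le n^{-2d}\|F_i\|_{L^2}.$$
So (12) gives $\|\Delta_2\|_+\le4n^{-d}$.

*Third error.* Expand $\bar R_i^2$ into the products $(\Pi_UR_i)(\Pi_{U'}R_i)$ with $|U|,|U'|\le8d$. Such a product is $(U\cup U')$-local. It is therefore annihilated by $I-\Pi_{\le d}$ unless $|U|+|U'|>d$.

On $(U\cup U')$-local functions, $I-\Pi_{\le d}$ is a sum of projections $\Pi_V$ with $V\subset U\cup U'$. Its $L^1$ operator norm there is at most $\sum_V2^{|V|}\le3^{|U|+|U'|}$. By (11), for fixed $(S,\zeta)$ each product contributes at most
$$(3\omega)^{|U|+|U'|}\,\|\Pi_UR_i\|_{L^2}\|\Pi_{U'}R_i\|_{L^2}.$$
Group the products by the pair $(|U|,|U'|)$, and use Cauchy–Schwarz over $S$ together with (14). This gives
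$$\|\Delta_3\|_+\le\sum_i\|F_i\|_{L^2}^2\sum_{j>d}(j+1)(3\omega^{-3})^j\le2\omega^{-2d}.$$

Together with (9), the three bounds yield
$$\|\Delta\|_+\le7n^{-6t}.\tag{18}$$

**Step 5: Compare the values.** Since $\min\Omega=0$, a maximizer $M$ of $\langle G,M\rangle-\Omega(M)$ satisfies $\Omega(M)\le2\Lambda|G|_\infty$. On $\mathcal G$ it therefore lies in $\mathcal M$. Substitute it into (16), and drop the positive semidefinite part of (17). On $\mathcal G$, this gives
$$\Phi(G)\le\Pi_{\le d}T^N\varphi+2n\Lambda\tau(r+1)\|\Delta\|_F.\tag{19}$$
By (18), the last term contributes at most $C\Lambda\tau/n$ to $\mathbb E_+[1_{\mathcal G}\Phi(G)]$.

The function $\Pi_\emptyset T^N\varphi$ does not depend on the columns in $S$, so it has the same law under $\mathbb P_\zeta$ and $\mathbb Q$. Its mean is $\mathbb E_{\mathbb Q}\varphi$. By Cauchy–Schwarz, (10) and the bound on the failure probability of $\mathcal G$,
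$$\mathbb E_+\big[1_{\mathcal G}\,\Pi_\emptyset T^N\varphi\big]\le\mathbb E_{\mathbb Q}\varphi+C\Lambda\tau/n .$$
For the other components, use (11) and (14) with $F=T^{N-1}\varphi$:
$$\big\|(\Pi_{\le d}-\Pi_\emptyset)T^N\varphi\big\|_+\le\sum_{j\ge1}\omega^{-3j}\|\varphi\|_{L^2}\le C\Lambda\tau\,\omega^{-3}.$$
Thus (19) yields
$$\mathbb E_+[1_{\mathcal G}\Phi(G)]\le\mathbb E_{\mathbb Q}\varphi+C\Lambda\tau\,\omega^{-3}.$$

Finally, (10) and (15) give
$$\mathbb E_+\Phi(W)-\mathbb E_+[1_{\mathcal G}\Phi(G)]\le\Lambda\,\mathbb E_+|W-G|_\infty+\Lambda\,\mathbb E_+\big[1_{\mathcal G^c}|W|_\infty\big]\le C\Lambda\tau(N\delta+n^{-1}).$$
Each of $\omega^{-3}$, $N\delta$ and $n^{-1}$ is $O(n^{-\varepsilon/3})$, which proves the proposition. ∎

## References

[1] M. Xu, J. Wang, and Y. C. Eldar, "Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals," arXiv:2604.16435, 2026.

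[2] M. Xu, J. Wang, and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191, 2025.

[3] C. Gao, Z. Ma, and H. H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Ann. Statist.*, 2017.

[4] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[5] N. Laha and R. Mukherjee, "On support recovery with sparse CCA: Information theoretic and computational limits," arXiv:2108.06463, 2021.

[6] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Rev.*, 2007.

[7] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proc. Natl. Acad. Sci.*, 2013.

[8] E. Richard, G. Obozinski, and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," *NeurIPS*, 2014.

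[9] R. Krauthgamer, B. Nadler, and D. Vilenchik, "Do semidefinite relaxations solve sparse PCA up to the information limit?" *Ann. Statist.*, 2015.

[10] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[11] T. Ma and A. Wigderson, "Sum-of-squares lower bounds for sparse PCA," *NeurIPS*, 2015.

[12] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer, "The power of sum-of-squares for detecting hidden structures," *FOCS*, 2017.

[13] A. Potechin and G. Rajendran, "Sub-exponential time sum-of-squares lower bounds for principal components analysis," *NeurIPS*, 2022.

[14] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," *STOC*, 2015.

[15] P. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *STOC*, 2017.

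[16] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs," *SODA*, 2020.

[17] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[18] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, 2021.

[19] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[20] J. Gouveia, P. Parrilo, and R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[21] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, 2015.

[22] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
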